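\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem*{mainresult}{Main Result}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\norm}[2]{\left|#1\right|_{#2}}
\newcommand{\Id}{{\mathbf 1}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbT}{{\mathbb T}}
\newcommand{\fkK}{{\mathfrak K}}
\newcommand{\fka}{{\mathfrak a}}
\newcommand{\clC}{{\mathcal C}}
\newcommand{\clR}{{\mathcal R}}
\newcommand{\clT}{{\mathcal T}}
\newcommand{\clU}{{\mathcal U}}
\newcommand{\clW}{{\mathcal W}}
\newcommand{\bfT}{{\mathbf T}}
\newcommand{\bfn}{{\mathbf n}}
\newcommand{\rmL}{{\mathrm L}}
\newcommand{\rmd}{{\mathrm d}}
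\newcommand{\rme}{{\mathrm e}}
\newcommand{\rmi}{{\mathrm i}}
\newcommand{\p}{\partial}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Destabilization by positive memory]{Destabilization by positive memory in linear parabolic equations with convection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A damped convection--diffusion equation in a cube, under Dirichlet or Neumann conditions, is exponentially stable for every bounded convection field. We add a dissipative memory term $\eta\,\fkK*\Delta y$, with a nonzero, nonnegative, nonincreasing, convex kernel. In dimension $d\ge2$, for every $\eta>0$ and every $N$, we construct a smooth steady field for which the resulting equation cannot be stabilized by any $N$ actuators. Hence, in the stabilizability theorem of Khan, Mahajan, and Rodrigues, coercivity of the memoryless closed loop cannot be relaxed to exponential stability. For integrable kernels and $\eta\to0$ we also find the least supremum norm of a destabilizing field. It is of order $\eta^{-1/2}$ for time-dependent fields, of order $\eta^{-1}$ for steady fields if $d\ge2$, and exponential in $1/\eta$ for steady gradient fields. For each Riesz kernel, one smooth steady field is destabilizing for all small $\eta>0$.
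\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In the cube $\Omega=(0,1)^d$ we consider the controlled equation
\begin{subequations}\label{sys}
\begin{align}
&\tfrac{\p}{\p t}y=(\nu\Delta-\Id)y-b\cdot\nabla y+\eta\int_0^t\fkK(t-\tau)\Delta y(\tau)\,\rmd\tau+{\textstyle\sum\limits_{j=1}^N}u_j(t)\Phi_j,\\
&\mathfrak By|_{\p\Omega}=0,\qquad y(0)=y_0.
\end{align}
\end{subequations}
Here $\nu>0$, the convection field $b(x,t)\in\bbR^d$ is bounded, the $\Phi_j$ are actuators, and $u(t)\in\bbR^N$ is the input. The boundary conditions are either Dirichlet, $\mathfrak B=\Id$, or Neumann, $\mathfrak B=\bfn\cdot\nabla$. The memory has strength $\eta\ge0$, and its kernel $\fkK$ is nonnegative, nonincreasing, and convex. The main examples are the exponential kernels $\rme^{-\gamma t}$, $\gamma>0$, and the Riesz kernels $t^{\gamma-1}$, $0<\gamma<1$. This is the model of Khan, Mahajan, and Rodrigues~\cite{KMR}, with their reaction coefficient $a$ set to zero.

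There are two reasons to expect the free dynamics, $u=0$, to be stable. For $\eta=0$, the maximum principle makes every solution decay at least like $\rme^{-t}$, whatever the field $b$. And the memory term is dissipative:
\begin{equation}\label{positive}
\int_0^t(\fkK*\nabla y,\nabla y)_{\rmL^2(\Omega)^d}\,\rmd\tau\ge0\qquad\mbox{for all }t>0,
\end{equation}
where $*$ is convolution in time. We show that the expectation is wrong for every such kernel $\fkK\not\equiv0$ and every $\eta>0$.

\subsection{Feedback designed for the memoryless dynamics}
Let $\clU$ and $\clW$ be the spans of finitely many actuators and sensors in $\rmL^2(\Omega)$, with orthogonal projections $P_\clU$ and $P_\clW$. In~\cite{KMR} the input is computed from the estimate $\widehat y$ given by a Luenberger observer. With the orthogonal projection operators of that paper and gains $\lambda_1,\lambda_2\ge0$, the state $y$ and the error $z=\widehat y-y$ solve
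\begin{subequations}\label{CL}
\begin{align}
\dot y&=(\nu\Delta-\Id)y-b\cdot\nabla y+\eta\,\fkK*\Delta y-\lambda_1P_\clU(y+z),\label{CL-y}\\
\dot z&=(\nu\Delta-\Id)z-b\cdot\nabla z+\eta\,\fkK*\Delta z-\lambda_2P_\clW z.\label{CL-z}
\end{align}
\end{subequations}
In~\cite[Thm.~3.1]{KMR}, the devices and gains are chosen so that the memoryless operators in~\eqref{CL} are coercive. Then~\eqref{positive} gives Lyapunov stability for every $\eta\ge0$, and exponential stability for exponential kernels. In the simulations of that paper the memory even reduces the instability, and the authors observe that this suggests a damping effect~\cite[Rems.~5.3 and~5.4]{KMR}.

This points to a natural improvement of the theorem. Is it enough that the memoryless closed loop be exponentially stable? If not, can the number of actuators needed with memory at least be bounded in terms of the number needed without it?

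\subsection{Destabilization by memory}
For $d\ge2$ both answers are negative. We also determine how strong the convection must be before a weak memory can destroy stability.

\begin{mainresult}
Let $\fkK\not\equiv0$ be nonnegative, nonincreasing, convex, and integrable near~$0$.
\begin{enumerate}
\item Let $d\ge2$. For every $\eta>0$ and $N\in\bbN$ there is a smooth steady gradient field $b$ such that~\eqref{sys}, which needs no control without memory, cannot be stabilized by any $N$ actuators.
\item Let $\fkK\in\rmL^1(\bbR_+)$ and let $\eta>0$ be small. The infimum of $\norm{b}{\rmL^\infty}$ over the fields for which the free dynamics is not stable lies between
\begin{align*}
c\eta^{-1/2}&\quad\mbox{and}\quad C\eta^{-1/2}&&\mbox{for time-dependent fields},\\
c\eta^{-1}&\quad\mbox{and}\quad C\eta^{-1}&&\mbox{for steady fields, if }d\ge2,\\
\rme^{c/\eta}&\quad\mbox{and}\quad \rme^{C/\eta}&&\mbox{for steady gradient fields},
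\end{align*}
with positive constants $c,C$ depending only on $(d,\nu,\fkK)$.
\item For each Riesz kernel there is a smooth steady gradient field for which the free dynamics is exponentially unstable for all sufficiently small $\eta>0$.
\end{enumerate}
\end{mainresult}

The precise statements are Theorems~\ref{thm:nostab}, \ref{thm:thresholds}, and~\ref{thm:riesz}. Corollary~\ref{cor:CL} treats the closed loop~\eqref{CL} for $d\ge2$, when the actuators and sensors leave a slab of the cube free. It gives a field for which the loop is exponentially stable for all gains without memory, and exponentially unstable for all gains with memory. There is no conflict with~\cite{KMR}, where the devices are chosen after a bound for $b$ is known.

The mechanism behind the steady examples is the following. At the complex frequency $s$, the memory replaces $\nu$ by the nonreal diffusion coefficient $\kappa=\nu+\eta\widehat\fkK(s)$. Formally, the rate of escape over a potential barrier of height $h$ is then proportional to $\rme^{-h/\kappa}$. Its argument is of order $\eta h$, so a barrier of height of order $1/\eta$ can turn decay into growth. A field which is not a gradient can achieve this at a lower cost, through an effective drift with an imaginary part of order $\eta\norm{b}{\rmL^\infty}$. A time-dependent field can use the memory directly. It forms a steep front, removes it, and moves the maximum of the solution to the point where the convex side of the front is remembered.

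\subsection{Literature review}
Equation~\eqref{sys} is of Coleman--Gurtin type~\cite{CG}. The design in~\cite{KMR} follows the memoryless one in~\cite{Rod}. Several limitations caused by memory are known. Null controllability may fail~\cite{GI}, and for exponential kernels an accumulation point of the spectrum limits the decay rate attainable by bounded feedback~\cite{SAMN,SN}. Neither of these makes a stable equation unstable.

The closest work with convection that we know is that of Sistla and Natarajan~\cite{SN}. For a constant velocity in one dimension, an exponential kernel, and insulated ends, they prove that the memory creates no eigenvalue with positive real part~\cite[Thm.~3.1]{SN}. Instability due to the shape of the kernel is studied by Mascia~\cite{Mascia}, for combinations of Gamma kernels. In a kinetic aggregation model, Haskovec~\cite[Sect.~6]{Haskovec} exhibits a Fourier mode destabilized by memory, around a state which is already unstable without it. We know of no earlier result on the loss of stabilizability in~(1), or on the thresholds in~(2).

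We borrow several ideas. Non-selfadjoint diffusion generators with complex drift were studied in~\cite{KP}, and the rotation of tunneling eigenvalues was proved in~\cite{AFHR} for Schr\"odinger operators with complex potentials. We do not use those results. Prescribing finitely many eigenvalues through a degenerate model and a topological argument goes back to Colin de Verdi\`ere~\cite{CdV}. Lemma~\ref{lem:hautus} is a version of the Fattorini--Hautus test (cf.~\cite{BT}). The use of the invariant density, and the treatment of laminates in Section~\ref{ssec:inst-steady}, are classical in homogenization~\cite{BLP,Tartar}. The auxiliary function $\ell$ in Lemma~\ref{lem:split} is a landscape function in the sense of~\cite{FM}.

\subsection{Outline of paper and notation}
Section~\ref{sec:assum} contains the assumptions and definitions. Part~(1) of the Main Result is proved in Section~\ref{sec:CL}, part~(2) in Sections~\ref{sec:stab} and~\ref{sec:inst}, and part~(3) in Section~\ref{sec:riesz}. Section~\ref{sec:final} contains final remarks.

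We write $\bbN=\{0,1,\dots\}$, $\bbR_+=(0,\infty)$, $\norm{\cdot}{\infty}$ for the essential supremum, and $\norm{\fkK}{1}=\int_0^\infty\fkK$. From now on a hat denotes the Laplace transform. The letters $c,C$ stand for positive constants that may change from line to line. The letter $D$ stands for constants that may also depend on $b$, $\eta$, and the feedback, but not on the initial state.

\section{Assumptions}\label{sec:assum}
Let $H=\rmL^2(\Omega)$. Let $V=W^{1,2}_0(\Omega)$ for Dirichlet conditions and $V=W^{1,2}(\Omega)$ for Neumann conditions. All results hold in both cases, under the following standing assumptions.

\begin{assumption}
The data are real, with $b\in\rmL^\infty(\Omega\times\bbR_+)^d$, $\Phi_j\in V'$, $y_0\in H$, and $u\in\rmL^2_{\rm loc}([0,\infty);\bbR^N)$.
\end{assumption}

\begin{assumption}\label{ass:K}
The kernel $\fkK\colon\bbR_+\to[0,\infty)$ is nonincreasing, convex, integrable on $(0,1)$, and not identically zero.
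\end{assumption}

This covers all nonzero kernels in~\cite[Sect.~4.3]{KMR}. For $\re s>0$ we put $\kappa(s)\coloneqq\nu+\eta\widehat\fkK(s)$. We have
\begin{equation}\label{Khat}
\re\widehat\fkK(s)\ge0\quad\mbox{if }\re s>0,\qquad\qquad\im\widehat\fkK(\sigma+\rmi)<0\quad\mbox{if }\sigma>0.
\end{equation}
The first inequality is the classical frequency form of~\eqref{positive}; see~\cite{NS}. For the second, let $k(t)=\rme^{-\sigma t}\fkK(t)$. Then $k(t+\pi)\le\rme^{-\sigma\pi}k(t)$, and so
\[
\int_0^\infty k(t)\sin t\,\rmd t=\sum_{n\ge0}\int_{2n\pi}^{(2n+1)\pi}\bigl(k(t)-k(t+\pi)\bigr)\sin t\,\rmd t>0.
\]

System~\eqref{sys} has a unique weak solution $y\in\rmL^2_{\rm loc}([0,\infty);V)$ with $\dot y\in\rmL^2_{\rm loc}([0,\infty);V')$. Indeed, with the time weight $\rme^{-\sigma t}$, the memory term maps $\rmL^2(V)$ into $\rmL^2(V')$ with norm at most $\eta\widehat\fkK(\sigma)$. This tends to zero as $\sigma\to\infty$, so a contraction argument applies. It also shows that, if $u=0$, then $\rme^{-\sigma t}y\in\rmL^2(\bbR_+;V)$ for large $\sigma$. The growth rate of a solution is
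\[
\gr(y)\coloneqq\limsup_{t\to\infty}t^{-1}\ln\norm{y(t)}{H}.
\]
We call the free dynamics \emph{exponentially unstable} if $\gr(y)>0$ for some $y_0$. We call it \emph{stable} if, for all $y_0\in H$,
\begin{equation}\label{stable}
\norm{y}{\rmL^2(\bbR_+;V)}\le D\norm{y_0}{H},\qquad\sup_{t\ge0}\norm{y(t)}{H}\le D\norm{y_0}{H},\qquad\lim_{t\to\infty}\norm{y(t)}{H}=0.
\end{equation}
For integrable kernels the first property implies the other two. Indeed, it bounds $\dot y$ in $\rmL^2(\bbR_+;V')$, and hence both $\norm{y}{H}^2$ and its derivative in $\rmL^1(\bbR_+)$.

For a steady field $b$ and $\re s>0$, we define $\clT(s)\colon V\to V'$, on the complexified spaces and with the bilinear pairing, by
\begin{equation}\label{Ts}
\langle\clT(s)\phi,\psi\rangle\coloneqq\int_\Omega\kappa(s)\nabla\phi\cdot\nabla\psi+\bigl(b\cdot\nabla\phi+(s+1)\phi\bigr)\psi\,\rmd x.
\end{equation}
Since $\re\kappa(s)\ge\nu$, this is a holomorphic family of Fredholm operators of index zero.

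Finally, we write $x=(x_1,x')$. For $d\ge2$, let $0\le\mu_0<\mu_1<\cdots$ be the distinct eigenvalues of $-\Delta$ in $(0,1)^{d-1}$ under the given boundary conditions, with real eigenfunctions $e_k(x')$. For $d=1$ we set $\mu_0=0$ and $e_0=1$.

\section{Instability of the closed-loop coupled system}\label{sec:CL}

\begin{theorem}\label{thm:nostab}
Let $d\ge2$ and $N\in\bbN$, or let $d=1$ and $N=0$. Let $\eta>0$ and $\sigma>0$, and let $I\subseteq(0,1)$ be a nonempty open interval. Then there is $v\in\clC_c^\infty(I)$ such that the field $b=(v'(x_1),0,\dots,0)$ has the following property. For all $\Phi_1,\dots,\Phi_N\in V'$ there is a proper closed subspace $H_0\subset H$ such that the solution of~\eqref{sys} satisfies
\[
\gr(y)\ge\sigma\qquad\mbox{for every }y_0\in H\setminus H_0\mbox{ and every input }u.
\]
\end{theorem}

The input is arbitrary, so the theorem covers every feedback law. It also covers the error equation of a Luenberger observer with $N$ sensors and any time-independent output injection operator $\bbR^N\to V'$, whose columns play the role of the $\Phi_j$.

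\begin{corollary}\label{cor:CL}
Let $d\ge2$, $\eta>0$, and $\sigma>0$. Let $\clU,\clW\subset H$ be finite-dimensional spaces whose elements vanish in a slab $\{x_1\in I\}$, with $I\subseteq(0,1)$ a nonempty open interval. There is a smooth steady gradient field $b$ such that, for all $\lambda_1,\lambda_2\ge0$:
\begin{enumerate}
\item without the memory terms, \eqref{CL} satisfies $\norm{(y,z)(t)}{H\times H}\le D(1+t)\rme^{-t}\norm{(y_0,z_0)}{H\times H}$;
\item with the memory terms, $\gr(y)\ge\sigma$ and $\gr(z)\ge\sigma$ for an open dense set of $(y_0,z_0)$.
\end{enumerate}
\end{corollary}

The proofs are given in Section~\ref{ssec:proofs}, after two lemmas.

\subsection{An obstruction to stabilizability}

\begin{lemma}\label{lem:hautus}
Let $b\in\clC^1(\overline\Omega)^d$ with $b\cdot\bfn=0$ on $\p\Omega$. Suppose that $\dim\ker\clT(s_0)>N\ge0$ for some $s_0$ with $\re s_0=\sigma>0$. Then $b$ has the property stated in Theorem~\ref{thm:nostab}.
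\end{lemma}
\begin{proof}
The range of $\clT(s_0)$ has codimension larger than $N$. Hence some complex $\psi\in V\setminus\{0\}$ annihilates this range and all the $\Phi_j$. Integrating the convection term in~\eqref{Ts} by parts, we get $|\int_\Omega\nabla\phi\cdot\nabla\psi|\le D\norm{\phi}{H}$ for all $\phi\in V$. Thus $f(t)=\int_\Omega y(t)\psi$ and $g(t)=\int_\Omega\nabla y(t)\cdot\nabla\psi$ are both bounded by $D\norm{y(t)}{H}$. Testing~\eqref{sys} with $\psi$ and using $\langle\clT(s_0)y(t),\psi\rangle=0$, we find
\[
\dot f-s_0f=\eta\bigl(\widehat\fkK(s_0)g-\fkK*g\bigr).
\]
If $\gr(y)<\sigma$, we may multiply by $\rme^{-s_0t}$ and integrate over $\bbR_+$. The left side gives $-f(0)$ and the right side gives $0$. So we can take $H_0=\{y_0\in H\mid\int_\Omega y_0\psi=0\}$.
\end{proof}

\subsection{Prescribing eigenvalues with a real potential}
For $\zeta,\xi\in\bbC$ and real $v\in\rmL^\infty(0,1)$, let $\bfT(v,\zeta,\xi)\in{\rm SL}_2(\bbC)$ be the transfer matrix $(f,g)(0)\mapsto(f,g)(1)$ of the system
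\begin{equation}\label{transfer}
f'=\rme^{\zeta v}g,\qquad g'=-\xi\rme^{-\zeta v}f.
\end{equation}
For smooth $v$ this system is equivalent to
\begin{equation}\label{SL}
-f''+\zeta v'f'=\xi f.
\end{equation}
So $\xi$ is a Dirichlet eigenvalue of~\eqref{SL} if and only if $\bfT_{12}=0$, and a Neumann eigenvalue if and only if $\bfT_{21}=0$. For real $\zeta$ all eigenvalues lie in $[0,\infty)$, because $\int\rme^{-\zeta v}|f'|^2=\xi\int\rme^{-\zeta v}|f|^2$. For nonreal $\zeta$, finitely many of them can be prescribed.

\begin{lemma}\label{lem:prescribe}
Let $I\subseteq(0,1)$ be a nonempty open interval, and let $\xi^0_1,\dots,\xi^0_n\in\bbC\setminus\{0\}$ be distinct. There are $\rho,C>0$ with the following property. If $\max_k|\xi_k-\xi_k^0|\le\rho$ and $\zeta=\alpha(1+\rmi\delta)$, with $\alpha>0$ and $\delta\in\bbR\setminus\{0\}$, then there is a real $v\in\clC_c^\infty(I)$ such that
\[
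\bfT(v,\zeta,\xi_k)=\Id\quad\mbox{for }1\le k\le n,\qquad\mbox{and}\qquad\norm{v'}{\infty}\le C\alpha^{-1}\rme^{7/|\delta|}.
\]
\end{lemma}
\begin{proof}
Rescaling $v$, we may assume that $\alpha=1$. No constant $c$ or $C$ below depends on $\delta$.

\emph{Step 1: a model problem.} Let $G={\rm SL}_2(\bbC)^n$, seen as a connected real Lie group. Consider the elements $E$ and $F$ of its Lie algebra with components
\[
E_k=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad F_k=\begin{pmatrix}0&0\\-\xi^0_k&0\end{pmatrix},\qquad1\le k\le n.
\]
We have $[F,E]_k=\xi_k^0\,{\rm diag}(1,-1)$. Bracketing $j$ times with $[F,E]$ turns $E$ into $((2\xi_k^0)^jE_k)_k$ and $F$ into $((-2\xi^0_k)^jF_k)_k$. By Vandermonde's determinant, complex combinations of these elements give each $E_k$ and each $F_k\ne0$ in its own factor. Therefore the symmetric family $\mathcal X=\{\pm E,\pm\rmi E,\pm F,\pm\rmi F\}$ generates the real Lie algebra of $G$.

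We apply two standard facts on bracket generating families~\cite[Chs.~5 and~8]{AS} to the products
\[
\Theta(t)=\exp(t_mX_m)\cdots\exp(t_1X_1),\qquad X_j\in\mathcal X,\quad t\in\bbR_+^m.
\]
By Krener's construction, some such map is a submersion at some point. By the Rashevskii--Chow theorem, every element of $G$ is a value of some such map. Concatenating two products, we see that every element of $G$ is the value of some $\Theta$ at a point where $\Theta$ is a submersion.

Fix $x_0\in I$. Let $g_-,g_+\in G$ be the $n$-tuples of transfer matrices of~\eqref{transfer} across $(0,x_0)$ and $(x_0,1)$, for $v=0$ and $\xi=\xi_k^0$. Choose $\Theta$ and $t^0\in\bbR_+^m$ so that $\Psi\coloneqq g_+\Theta g_-$ is a submersion at $t^0$ and $\Psi(t^0)=\Id$. Let $\mathcal N\subset\bbR_+^m$ be a closed ball centered at $t^0$. There is $\eps_0>0$ such that
\begin{equation}\label{brouwer}
\mbox{every continuous }\widetilde\Psi\colon\mathcal N\to G\mbox{ with }\sup\nolimits_{\mathcal N}|\widetilde\Psi-\Psi|\le\eps_0\mbox{ takes the value }\Id.
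\end{equation}
To see this, take coordinates on $G$ centered at $\Id$, and a continuous right inverse $S$ of $\Psi$ on a small closed coordinate ball. Then apply Brouwer's fixed point theorem to $g\mapsto g-\widetilde\Psi(S(g))$.

\emph{Step 2: thin layers.} Let $R\ge1$ and $h\coloneqq R+2\pi/|\delta|$. Each $X_j$ equals $\theta_jE$ or $\theta_jF$, with $|\theta_j|=1$. Since $\delta\ne0$, we can choose $h_j\in[R,h]$ with $\rme^{\rmi\delta h_j}=\theta_j$. For $t\in\mathcal N$, place $m$ consecutive intervals of lengths $t_j\rme^{-h_j}$, starting at $x_0$. Let the step function $w_t$ be zero outside them. On the $j$th interval, let $w_t=h_j$ if $X_j=\theta_jE$, and $w_t=-h_j$ if $X_j=\theta_jF$. For $\xi_k=\xi_k^0$, the transfer matrices across this interval are, respectively,
\[
\exp\bigl(t_j(\theta_jE+\overline{\theta_j}\rme^{-2h_j}F)\bigr)\qquad\mbox{and}\qquad\exp\bigl(t_j(\theta_jF+\overline{\theta_j}\rme^{-2h_j}E)\bigr).
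\]
Passing from $\xi^0_k$ to $\xi_k$ changes $F$ by at most $C\rho$, and the layers have total length at most $C\rme^{-R}$. Hence
\[
\bigl|(\bfT(w_t,\zeta,\xi_k))_k-\Psi(t)\bigr|\le C(\rme^{-R}+\rho),\qquad t\in\mathcal N,\quad\rho\le1.
\]
We fix $R$ and $\rho$, independently of $\delta$, so that this is at most $\eps_0/2$ and the layers lie in a fixed compact subset of $I$.

\emph{Step 3: smoothing.} Let $v_t$ be the convolution of $w_t$ with a standard mollifier of radius $r=c\rme^{-h}$. Both functions are bounded by $h$, and they agree outside a set of measure at most $2(m+1)r$. So the corresponding coefficients in~\eqref{transfer} differ by at most $Cr\rme^h$ in $\rmL^1(0,1)$. The coefficients for $w_t$ are bounded in $\rmL^1(0,1)$, because $\int_0^1\rme^{|w_t|}\le1+\sum_jt_j$. By Gronwall's inequality, for small $c$ the tuples of transfer matrices differ by at most $\eps_0/2$. For small $c$ we also have $v_t\in\clC_c^\infty(I)$. The map $t\mapsto(\bfT(v_t,\zeta,\xi_k))_k\in G$ is continuous, so by~\eqref{brouwer} it takes the value $\Id$. Finally, $\norm{v_t'}{\infty}\le Ch/r\le C\rme^{7/|\delta|}$.
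\end{proof}

\subsection{Proofs of Theorem~\ref{thm:nostab} and Corollary~\ref{cor:CL}}\label{ssec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:nostab}]
Let $s_0=\sigma+\rmi$ and $\zeta=1/\kappa(s_0)$. By~\eqref{Khat}, both $\zeta$ and $s_0+1$ lie in the open first quadrant. Hence the numbers
\begin{equation}\label{xik}
\xi_k\coloneqq-\zeta(s_0+1)-\mu_k,\qquad0\le k\le N,
\end{equation}
are nonreal and distinct. Lemma~\ref{lem:prescribe} gives $v\in\clC_c^\infty(I)$ for which each $\xi_k$ is an eigenvalue of~\eqref{SL} under the given boundary conditions, with an eigenfunction $f_k$. The functions $\phi_k=f_k(x_1)e_k(x')$ are linearly independent, and
\[
\zeta\clT(s_0)\phi_k=\bigl(\xi_k+\mu_k+\zeta(s_0+1)\bigr)\phi_k=0.
\]
The conclusion follows from Lemma~\ref{lem:hautus}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CL}]
Take $v$ from Theorem~\ref{thm:nostab} with $N=\max\{\dim\clU,\dim\clW\}$. Each equation in~\eqref{CL} is of the form~\eqref{sys}, which proves~(2).

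For~(1), let $\varrho=\rme^{-v(x_1)/\nu}$. Since $\varrho=1$ outside the slab, $(P_\clW z,\varrho z)_H=\norm{P_\clW z}{H}^2$. Since $\nu\nabla\varrho+b\varrho=0$, testing the memoryless version of~\eqref{CL-z} with $\varrho z$ gives
\[
\tfrac12\tfrac{\rmd}{\rmd t}\int_\Omega\varrho z^2+\int_\Omega\varrho\bigl(\nu|\nabla z|^2+z^2\bigr)+\lambda_2\norm{P_\clW z}{H}^2=0.
\]
Thus $\norm{z(t)}{H}\le D\rme^{-t}\norm{z_0}{H}$. The same computation applies to~\eqref{CL-y} with $z=0$, and Duhamel's formula ends the proof.
\end{proof}

\section{Stability below the thresholds}\label{sec:stab}
Let $B_{\rm time}(\eta)$ be the infimum of $\norm{b}{\infty}$ over all $b\in\rmL^\infty(\Omega\times\bbR_+)^d$ for which the free dynamics is not stable. Define $B_{\rm steady}(\eta)$ in the same way with $b\in\rmL^\infty(\Omega)^d$, and $B_{\rm grad}(\eta)$ with $b=\nabla v$, $v\in W^{1,\infty}(\Omega)$. For $d=1$ the last two classes coincide.

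\begin{theorem}\label{thm:thresholds}
Let $\fkK\in\rmL^1(\bbR_+)$ satisfy Assumption~\ref{ass:K}. There are $c,C,\eta_0>0$, depending only on $(d,\nu,\fkK)$, such that for $0<\eta\le\eta_0$,
\begin{subequations}
\begin{align}
c\eta^{-1/2}&\le B_{\rm time}(\eta)\le C\eta^{-1/2},\label{thr-time}\\
c\eta^{-1}&\le B_{\rm steady}(\eta)\le C\eta^{-1}\qquad\mbox{if }d\ge2,\label{thr-steady}\\
\rme^{c/\eta}&\le B_{\rm grad}(\eta)\le\rme^{C/\eta}.\label{thr-grad}
\end{align}
\end{subequations}
In each case there is a field in the class, obeying the upper bound, for which the free dynamics is exponentially unstable.
\end{theorem}

We prove the lower bounds here and the upper bounds in Section~\ref{sec:inst}.

Reflect $y$ across the faces of the cube, oddly for Dirichlet and evenly for Neumann conditions. Extend $b_j$ oddly in $x_j$ and evenly in the other variables; if $b=\nabla v$, this amounts to extending $v$ evenly. We obtain a weak solution on the torus $\bbT=(\bbR/2\mathbb Z)^d$, and it suffices to prove the first bound in~\eqref{stable} there. In the rest of this section $V=W^{1,2}(\bbT)$ and $B\ge\max\{2,\norm{b}{\infty}\}$, and $c,C$ depend only on $(d,\nu,\norm{\fkK}{1})$. For a weight $\varrho>0$ we write $\norm{\phi}{\varrho}^2=\int_\bbT\varrho|\phi|^2$.

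\subsection{Time-dependent fields}
We show stability for $\eta B^2\le c$. Put $\eps=B^{-2}$. In the variables $Bx$ and $B^2t$, the equation becomes
\begin{equation}\label{rescaled}
\p_ty-\nu\Delta y+b\cdot\nabla y+\eps y=\diver G,\qquad\norm{b}{\infty}\le1,
\end{equation}
with $G=\eta\,\fkK_\eps*\nabla y$ and $\fkK_\eps(t)=\eps\fkK(\eps t)$. We regard all functions as periodic on $\bbR^d$, and set
\[
[f]^2=\sup_{\overline x\in\bbR^d}\int_{\bbR^d}\rme^{-|x-\overline x|}|f|^2\,\rmd x,\qquad[G]_n^2=\sup_{\overline x\in\bbR^d}\int_n^{n+1}\!\!\int_{\bbR^d}\rme^{-|x-\overline x|}|G|^2\,\rmd x\,\rmd t.
\]
For fixed $B$ these norms are equivalent to the $\rmL^2$ norms over a period. For any forcing $G$, testing~\eqref{rescaled} with $\rme^{-|x-\overline x|}y$ and using Gronwall's inequality gives
\begin{equation}\label{uloc}
\sup_{n\le t\le n+1}[y(t)]+[\nabla y]_n\le C\bigl([y(n)]+[G]_n\bigr).
\end{equation}

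Let $U(t,\tau)$ be the evolution operator of~\eqref{rescaled} with $G=0$. The interior $\rmL^2$--$\rmL^\infty$ estimate for parabolic equations~\cite[Ch.~III, Sect.~8]{LSU} and~\eqref{uloc} give $\norm{U(k+1,k)f}{\infty}\le C[f]$. From time $k+1$ on we use the maximum principle, and obtain $[U(n,k)f]\le C\rme^{-\eps(n-k)}[f]$ for all integers $n\ge k\ge0$. By~\eqref{uloc} and linearity, $y(k+1)=U(k+1,k)y(k)+f_k$ with $[f_k]\le C[G]_k$. Hence
\begin{equation}\label{duhamel}
[y(n)]\le C\rme^{-\eps n}[y_0]+C\sum_{k<n}\rme^{-\eps(n-k-1)}[G]_k.
\end{equation}
On the other hand, by Minkowski's inequality, with $[\nabla y]_{-1}=0$,
\[
[G]_n\le\eta\sum_{j=0}^n\Bigl(\int_j^{j+1}\fkK_\eps\Bigr)\bigl([\nabla y]_{n-j}+[\nabla y]_{n-j-1}\bigr).
\]
Let $X_m$ and $Z_m$ be the $\ell^2$ norms of $([G]_n)_{0\le n\le m}$ and $([\nabla y]_n)_{0\le n\le m}$. Young's convolution inequality yields
\[
Z_m\le C\eps^{-1}\bigl([y_0]+X_m\bigr),\qquad X_m\le2\eta\norm{\fkK}{1}Z_m.
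\]
If $\eta\eps^{-1}=\eta B^2$ is small, then $X_m+Z_m\le D[y_0]$ for all $m$. Together with~\eqref{uloc} and~\eqref{duhamel}, this bounds $y$ in $\rmL^2(\bbR_+;V)$ and proves the lower bound in~\eqref{thr-time}.

\subsection{Steady fields}
We show stability for $\eta B\le c$. Let $\varrho\in V$ be the invariant density, a continuous and strictly positive solution of
\begin{equation}\label{invariant}
\diver(\nu\nabla\varrho+b\varrho)=0\quad\mbox{in }\bbT;
\end{equation}
see~\cite[Ch.~3, Sect.~3]{BLP}. By Harnack's inequality~\cite[Thm.~8.20]{GT}, $\sup\varrho\le C\inf\varrho$ on every ball of radius $1/B$. Testing~\eqref{invariant} with $\psi^2/\varrho$, for smooth $\psi$, and using Young's inequality, we get
\[
\int_\bbT\psi^2|\nabla\ln\varrho|^2\le C\int_\bbT|\nabla\psi|^2+B^2\psi^2.
\]
Take smooth $\chi_j$, supported in balls of radius $1/B$ with bounded overlap, such that $\sum\chi_j^2=1$ and $|\nabla\chi_j|\le CB$. Apply the last inequality to $\psi=\chi_j\phi$, multiply by the value of $\varrho$ at the center of the $j$th ball, and sum. This gives
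\begin{equation}\label{hardy1}
\norm{\phi\nabla\ln\varrho}{\varrho}\le C\bigl(\norm{\nabla\phi}{\varrho}+B\norm{\phi}{\varrho}\bigr)
\end{equation}
for smooth $\phi$, and by density for $\phi\in V$. In particular, multiplication by $\varrho$ is bounded on $V$. Testing~\eqref{invariant} with $\phi^2$, and using density again, we also have
\[
\int_\bbT\nu\nabla\phi\cdot\nabla(\varrho\phi)+\varrho\phi\,b\cdot\nabla\phi=\nu\norm{\nabla\phi}{\varrho}^2.
\]

Now test the equation with $\varrho y$ and integrate over $(0,t)$. Let $X^2=\int_0^t\norm{y}{\varrho}^2$ and $Z^2=\int_0^t\norm{\nabla y}{\varrho}^2$. Since $\varrho$ does not depend on time, $\int_0^t\norm{\fkK*\nabla y}{\varrho}^2\le\norm{\fkK}{1}^2Z^2$. By~\eqref{hardy1},
\[
X^2+\nu Z^2\le\tfrac12\norm{y_0}{\varrho}^2+C\eta Z(Z+BX).
\]
For small $\eta B$ the last term is absorbed. This proves the lower bound in~\eqref{thr-steady}.

\subsection{Gradient fields}
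We show stability for $b=\nabla v$ and $\eta\ln B\le c$. Let $\varrho=\rme^{-v/\nu}$. The oscillation of $v$ may be of order $B$. The key point is that, after removing a part of size $\ln B$, what remains of $v$ satisfies a Hardy inequality with a constant independent of $B$.

\begin{lemma}\label{lem:split}
There is a real $w\in W^{1,\infty}(\bbT)$ such that $\norm{w}{\infty}\le C\ln B$ and
\[
\norm{\phi\nabla(v-w)}{\varrho}^2\le C\bigl(\norm{\nabla\phi}{\varrho}^2+\norm{\phi}{\varrho}^2\bigr)\qquad\mbox{for all }\phi\in V.
\]
\end{lemma}
\begin{proof}
Let $h\in V$ solve
\begin{equation}\label{landscape}
-\diver(\varrho\nabla h)+\varrho h=\varrho^{1/2},\qquad\mbox{that is,}\qquad-\Delta h+\nu^{-1}b\cdot\nabla h+h=\varrho^{-1/2}.
\end{equation}
By elliptic regularity and the maximum principle, $h\in\clC^1(\bbT)$ and $h>0$. Let $\ell=\varrho^{1/2}h$. Testing~\eqref{landscape} with $h$ gives $\int\ell^2\le\int\ell$, so $\norm{\ell}{\rmL^2(\bbT)}\le C$.

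Fix $\overline x\in\bbT$. On the ball of radius $1/B$ around $\overline x$ we have $c\le\varrho/\varrho(\overline x)\le C$. Hence $\widetilde h(x)=\varrho(\overline x)^{1/2}h(\overline x+x/B)$ has $\rmL^2$ norm at most $CB^{d/2}$ in the unit ball, where it solves
\[
-\Delta\widetilde h+\widetilde b\cdot\nabla\widetilde h+B^{-2}\widetilde h=B^{-2}f,\qquad|\widetilde b|\le\nu^{-1},\quad c\le f\le C.
\]
The local boundedness estimate~\cite[Thm.~8.17]{GT} gives $\widetilde h(0)\le CB^{d/2}$. A small constant multiple of $B^{-2}(1-|x|^2)$ is a subsolution vanishing on the unit sphere, so $\widetilde h(0)\ge cB^{-2}$. Since $\widetilde h(0)=\ell(\overline x)$, the function $w\coloneqq-2\nu\ln\ell$ is bounded by $C\ln B$.

Finally, $v-w=2\nu\ln h$. For real smooth $\phi$, testing~\eqref{landscape} with $\phi^2/h\ge0$ gives
\[
\norm{\phi\nabla\ln h}{\varrho}^2\le2\norm{\phi\nabla\ln h}{\varrho}\norm{\nabla\phi}{\varrho}+\norm{\phi}{\varrho}^2.
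\]
The stated inequality follows, and it extends to all real or complex $\phi\in V$.
\end{proof}

Let $\clT(s)$ be given by~\eqref{Ts} on the torus, with $\re s>0$. Write $\zeta=1/\kappa(s)=\nu^{-1}+\delta$, where $\delta\in\bbC$ and $|\delta|\le C\eta$. For $\phi\in V$ take the test function $\psi=\zeta\varrho\rme^{-\delta w}\overline\phi$. Since $\nabla\varrho=-\nu^{-1}\varrho\nabla v$, we find
\[
\langle\clT(s)\phi,\psi\rangle=\int_\bbT\varrho\rme^{-\delta w}\Bigl(|\nabla\phi|^2+\delta\,\overline\phi\,\nabla(v-w)\cdot\nabla\phi+\zeta(s+1)|\phi|^2\Bigr).
\]
Let $Q=\norm{\nabla\phi}{\varrho}^2+\nu^{-1}|s+1|\norm{\phi}{\varrho}^2$. With $\delta$ replaced by $0$, the integral has modulus at least $Q/\sqrt2$, because $\re(s+1)>0$. If $\eta\ln B\le1$, then by Lemma~\ref{lem:split} and $|s+1|\ge1$ this replacement changes the integral by at most $C\eta(\ln B)Q$. Hence $|\langle\clT(s)\phi,\psi\rangle|\ge Q/2$ if $\eta\ln B$ is small. Since $\norm{\psi}{V}\le D\norm{\phi}{V}$, we obtain
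\[
\norm{\phi}{V}\le D\norm{\clT(s)\phi}{V'},\qquad\mbox{with $D$ independent of $s$}.
\]
As the index is zero, $\clT(s)^{-1}\colon V'\to V$ exists and is bounded and holomorphic in $\{\re s>0\}$.

Let $y^0(t)=\rme^{t(\nu\Delta-\Id)}y_0$. The difference $y-y^0$ solves the equation with zero initial state and forcing $f=-b\cdot\nabla y^0+\eta\,\fkK*\Delta y^0$. The norms of $y^0$ in $\rmL^2(\bbR_+;V)$ and of $f$ in $\rmL^2(\bbR_+;V')$ are at most $D\norm{y_0}{H}$. For large $\re s$, the Laplace transform of $y-y^0$ is $\clT(s)^{-1}\widehat f(s)$. By the Paley--Wiener theorem, $\norm{y-y^0}{\rmL^2(\bbR_+;V)}\le D\norm{y_0}{H}$. This proves the lower bound in~\eqref{thr-grad}.

\section{Sharpness of the thresholds}\label{sec:inst}
We return to the cube and complete the proof of Theorem~\ref{thm:thresholds}.

\subsection{Time-dependent fields}
We prescribe a growing solution and then solve the equation for $b$. Write $\eta=L\eps^2$, where $L\ge1$ is a constant to be chosen and $\eps$ is small. Until $L$ is fixed, constants do not depend on $L$ or $\eps$. In this subsection $x$ stands for $x_1\in[0,1]$.

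\emph{Step 1: a periodic profile.} Let $k=1$ for Dirichlet and $k=2$ for Neumann conditions. Fix a smooth function $Z(x,p)$ on $[0,1]\times[\frac14,\frac34]$ with the following properties. It equals $x^k$ for $x\le\frac18$ and $(1-x)^k$ for $x\ge\frac78$. The only critical point of $Z(\cdot,p)$ in $(0,1)$ is a nondegenerate maximum at $x=p$, and $Z(p,p)=1$. Such a family is obtained by composing one profile with a smooth family of diffeomorphisms. Note that $Z_p(p,p)=0$.

We have $Z_x(\cdot,\frac14)\le-c_0<0$ on $[\frac38,\frac58]$. Fix $\chi\in\clC_c^\infty((\frac38,\frac58))$, nonnegative, equal to a positive constant near $\frac12$, and with $|\chi'|\le c_0/2$. Define the front
\[
W(x)=-\chi(x)\tanh\bigl(\tfrac{x-1/2}{\eps}\bigr),\qquad\mbox{and put}\qquad S(x)=\chi(x)\cosh^{-2}\bigl(\tfrac{x-1/2}{\eps}\bigr).
\]
Then $W'\le\frac{c_0}2-\eps^{-1}S$ and $W''=2\eps^{-2}S\tanh(\frac{x-1/2}\eps)+O(1)$. For small $\eps$,
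\begin{equation}\label{front}
W''(\tfrac12+\eps)\ge c\eps^{-2},\qquad\int_0^1|W''|\le C\eps^{-1},\qquad|W^{(j)}|\le C\eps^{-j}\quad(0\le j\le3).
\end{equation}

Fix $T>0$ with $\fkK(4T)>0$, and define two $4T$-periodic functions $\theta$ and $p$. Let $\theta(t)=\sin^2(\pi t/T)$ on $[0,T]$ and $\theta=0$ on $[T,4T]$. Let $p$ be continuous, equal to $\frac14$ on $[0,T]$ and to $\frac12+\eps$ on $[2T,3T]$, and affine on $[T,2T]$ and $[3T,4T]$. Set
\[
Y(x,t)=Z(x,p(t))+\theta(t)W(x).
\]
Let $\Sigma(t)=\{p(t)\}$ for Dirichlet and $\Sigma(t)=\{0,p(t),1\}$ for Neumann conditions. The functions $\theta(t)W$ and $\dot\theta(t)W$ vanish within distance $\frac18$ of $\Sigma(t)$. From the formulas for $W'$ and $W''$,
\begin{equation}\label{profile}
|Y|+|Y_t|\le C,\qquad|Y_x|\ge c\dist(x,\Sigma(t)),\qquad|Y_{xx}|\le C+2\eps^{-1}|Y_x|.
\end{equation}

\emph{Step 2: the amplitude equation.} We look for a solution $y=(m(t)Y(x,t)+n(t))e_0(x')$ with a field $b=(b_1(x,t),0,\dots,0)$. For Dirichlet conditions, let $n=0$ and $\Lambda=Y_{xx}-\mu_0Y$. For Neumann conditions, where $\mu_0=0$, let $\Lambda=Y_{xx}-2$ and define $n$ by $\dot n+n=2(\nu m+\eta\,\fkK*m)$, $n(0)=0$. In both cases $y$ satisfies the boundary conditions, and the free equation reads
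\begin{equation}\label{residual}
b_1mY_x=\clR\coloneqq\nu m\Lambda+\eta\,\fkK*(m\Lambda)-(\dot m+m)Y-mY_t.
\end{equation}
We need $\clR(\cdot,t)$ to vanish on $\Sigma(t)$. In the Neumann case it vanishes at $x=0$ and $x=1$, where $\Lambda=Y=0$ for all times. At $x=p(t)$ we have $Y=1$ and $Y_t=0$. So we define $m$ as the locally Lipschitz solution of the linear Volterra equation
\begin{equation}\label{amplitude}
\dot m(t)=\bigl(\nu\Lambda(p(t),t)-1\bigr)m(t)+\int_0^t\fkK(t-\tau)\,\eta\Lambda(p(t),\tau)\,m(\tau)\,\rmd\tau,\qquad m(0)=1.
\end{equation}

\emph{Step 3: growth of the amplitude.} We have $|\nu\Lambda(p(t),t)-1|\le C_0$ and $\Lambda(x,\tau)=\theta(\tau)W''(x)+O(1)$. Put $t_j=4jT$ and $g(t)=\eta\bigl(C+\max\{0,-W''(p(t))\}\bigr)$, with $C$ large enough. By~\eqref{front}, for all $\tau$,
\[
\eta\Lambda(p(t),\tau)\ge-g(t)\ \mbox{ for all }t,\qquad\eta\Lambda(p(t),\tau)\ge cL\theta(\tau)-g(t)\ \mbox{ for }t\in[t_j+2T,t_j+3T].
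\]
While $p$ is at rest, $W''(p)\ge0$. While it moves, its speed is at least $1/(4T)$. Hence, by~\eqref{front},
\[
\delta\coloneqq\norm{\fkK}{1}\int_0^{4T}g\le CL\eps.
\]
Let $q=\rme^{-4C_0T}$ and $\overline m(t)=\max_{[0,t]}m\ge1$. If $m\ge0$ on $[0,t]$, integrating~\eqref{amplitude} gives
\begin{equation}\label{loss}
m(t)\ge qm(t')-\delta\,\overline m(t),\qquad t_j\le t'\le t\le t_{j+1}.
\end{equation}
If $m\ge0$ on $[0,t_{j+1}]$, we can also keep the positive contribution of $t\in[t_j+2T,t_j+3T]$ and $\tau\in[t_j,t_j+T]$, where $\fkK(t-\tau)\ge\fkK(4T)$. This gives, for a constant $c_1>0$,
\begin{equation}\label{gain}
m(t_{j+1})\ge c_1L\min_{[t_j,t_j+T]}m-\delta\,\overline m(t_{j+1}).
\end{equation}
Fix $L\ge1$ with $c_1Lq^2\ge16$. Then let $\eta$, and so $\eps$, be small enough that $\delta\le q^2/4$.

We claim that $m>0$ on $[0,t_j]$ and $m(t_j)\ge\frac q2\overline m(t_j)$, for all $j$. This is clear for $j=0$. Assume it for $j$, and let $t\in[t_j,t_{j+1}]$ be such that $m\ge0$ on $[0,t]$. Then $\max_{[t_j,t]}m\ge\frac q2\overline m(t)$, and~\eqref{loss} gives
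\begin{equation}\label{mlower}
m(t)\ge\tfrac{q^2}4\,\overline m(t).
\end{equation}
So $m$ has no first zero in $[t_j,t_{j+1}]$, and~\eqref{mlower} holds on this whole interval. Next,~\eqref{gain} gives $(1+\delta)\overline m(t_{j+1})\ge4\overline m(t_j)$, whence $\overline m(t_{j+1})\ge2\overline m(t_j)$. In particular, $\overline m(t_{j+1})$ is attained in $[t_j,t_{j+1}]$. Now~\eqref{loss} yields $m(t_{j+1})\ge(q-\delta)\overline m(t_{j+1})\ge\frac q2\overline m(t_{j+1})$, which proves the claim.

Thus~\eqref{mlower} holds for all $t$, and $m(t_j)\ge q2^{j-1}$. Since $Y=x^k$ is not constant on $[0,\frac18]$, we have $\norm{y(t)}{H}\ge cm(t)$, whatever the value of $n(t)$. Hence $\gr(y)>0$.

\emph{Step 4: the size of the field.} Constants may now depend on $L$. By~\eqref{mlower}, $\fkK*m\le Cm$. By~\eqref{front}, $\eta|\Lambda|\le C$ and $\eta|\Lambda_x|\le C\eps^{-1}$. In particular,~\eqref{amplitude} gives $|\dot m|\le Cm$. Where $\dist(x,\Sigma(t))\ge\frac18$, it follows from~\eqref{profile} that
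\[
|\clR|\le Cm(1+|Y_{xx}|)\le C\eps^{-1}m|Y_x|.
\]
Where $\dist(x,\Sigma(t))<\frac18$, the front enters $\clR$ only through the memory term, so $|\clR_x|\le C\eps^{-1}m$. For almost every $t$, $\clR(\cdot,t)$ vanishes on $\Sigma(t)$. So in this region too,
\[
|\clR|\le C\eps^{-1}m\dist(x,\Sigma(t))\le C\eps^{-1}m|Y_x|.
\]
Therefore $b_1\coloneqq\clR/(mY_x)$ satisfies~\eqref{residual} almost everywhere, and $\norm{b_1}{\infty}\le C\eps^{-1}\le C\eta^{-1/2}$. This proves the upper bound in~\eqref{thr-time}.

\subsection{Steady fields}\label{ssec:inst-steady}
We use a laminated field whose homogenized drift is not real. The field has two nonzero components and depends only on $(x_1,x_2)$. We look for elements of $\ker\clT(s)$ of the form $\phi(x_1,x_2)\prod_{j\ge3}\sin\pi x_j$, with cosines in the Neumann case. This reduces the problem to the square, with $s+1$ in~\eqref{Ts} replaced by $s+1+\mu\kappa(s)$, where $\mu=(d-2)\pi^2$. In this subsection $\Omega$, $H$, $V$, and $\clT(s)$ refer to the reduced problem.

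\emph{Step 1: the field.} Let $L>0$ and $\beta\in\bbR$ be constants, to be chosen in Step~3. Put $\eps=1/\lceil L/\eta\rceil$, so that $\eta/\eps\to L$ as $\eta\to0$. Let $r(\vartheta)=2+\cos2\pi\vartheta$. Take $\chi_\eps\in\clC_c^\infty((0,1))$ with $0\le\chi_\eps\le1$, $\chi_\eps=1$ on $[\eps,1-\eps]$, and $|\chi_\eps'|\le C/\eps$. Set
\begin{gather*}
r_\eps=r(x_1/\eps),\qquad h_\eps=r'(x_1/\eps),\qquad\varphi_\eps=\nu h_\eps\chi_\eps(x_2),\\
b=r_\eps^{-1}\bigl(-\nu\p_1r_\eps+\p_2\varphi_\eps,\ -\p_1\varphi_\eps+\beta\chi_\eps(x_2)\bigr).
\end{gather*}
This field is smooth and $\norm{b}{\infty}\le C/\eta$. Since $1/\eps$ is an integer, $\varphi_\eps$ and $b\cdot\bfn$ vanish on $\p\Omega$. Let $\fka_\eta(s;\phi,\psi)\coloneqq\langle\clT(s)\phi,r_\eps\psi\rangle$. Integrating by parts the terms with $\varphi_\eps$, we obtain
\begin{gather*}
\fka_\eta(s;\phi,\psi)=\int_\Omega J\cdot\nabla\psi+\Bigl(\tfrac\eta\eps\widehat\fkK(s)h_\eps\p_1\phi+\beta\chi_\eps\p_2\phi+(s+1+\mu\kappa)r_\eps\phi\Bigr)\psi,\\
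J_1=\kappa r_\eps\p_1\phi+\varphi_\eps\p_2\phi,\qquad J_2=\kappa r_\eps\p_2\phi-\varphi_\eps\p_1\phi.
\end{gather*}
We say that a form is degenerate if some $\phi\ne0$ makes it vanish for all $\psi\in V$. For $\fka_\eta(s)$ this means that $\ker\clT(s)\ne\{0\}$. All coefficients are bounded, uniformly for small $\eta$ and for $s$ in compact subsets of $\{\re s>0\}$. For $\psi=\overline\phi$ the terms with $\varphi_\eps$ are purely imaginary. So, with the same uniformity,
\begin{equation}\label{garding}
\re\fka_\eta(s;\phi,\overline\phi)\ge c\norm{\phi}{V}^2-C\norm{\phi}{H}^2.
\end{equation}

\emph{Step 2: the limit.} Let $\langle\cdot\rangle$ be the mean over a period, and put
\begin{gather*}
q=\langle(r')^2/r\rangle>0,\qquad a_1=\nu/\langle1/r\rangle,\qquad a_2=\nu(2+q),\qquad\beta_*(s)=\beta-qL\widehat\fkK(s),\\
\fka_0(s;\phi,\psi)=\int_\Omega a_1\p_1\phi\,\p_1\psi+a_2\p_2\phi\,\p_2\psi+\bigl(\beta_*(s)\p_2\phi+2(s+1+\mu\nu)\phi\bigr)\psi.
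\end{gather*}
Suppose that, along a sequence $\eta\to0$, we have $s_\eta\to s$ with $\re s>0$, $\phi_\eta\rightharpoonup\phi$ in $V$, and $f_\eta\to f$ in $H$. We claim that
\begin{equation}\label{homog}
\fka_\eta(s_\eta;\phi_\eta,\cdot)=f_\eta\ \mbox{ in }V'\qquad\mbox{implies}\qquad\fka_0(s;\phi,\cdot)=f\ \mbox{ in }V'.
\end{equation}

Let $J^\eta$ be the flux $J$ of $\phi_\eta$. Passing to a subsequence, $J^\eta\rightharpoonup J^0$ in $H\times H$. Each of the sequences $w_\eta=\p_2\phi_\eta$ and $w_\eta=J_1^\eta$ satisfies $\p_1w_\eta=F_\eta+\p_2G_\eta$, with $F_\eta$ and $G_\eta$ bounded in $H$; for $J^\eta_1$ this is the equation. Consequently, for every smooth $1$-periodic $g$,
\begin{equation}\label{noosc}
\bigl(g(x_1/\eps)-\langle g\rangle\bigr)w_\eta\rightharpoonup0\quad\mbox{in }H.
\end{equation}
Indeed, write the first factor as $\p_1(\eps g_1(x_1/\eps))$ with $g_1$ periodic, and integrate by parts against a function in $\clC_c^\infty(\Omega)$. As $g_1(x_1/\eps)$ does not depend on $x_2$, the result is $O(\eps)$.

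Up to errors that are bounded in $H$ and tend to zero in $\rmL^1(\Omega)$, we have
\[
\p_1\phi_\eta=\frac{J_1^\eta}{\nu r_\eps}-\frac{h_\eps}{r_\eps}\p_2\phi_\eta,\qquad J_2^\eta=\nu r_\eps\p_2\phi_\eta-\nu h_\eps\p_1\phi_\eta.
\]
Since $\langle r'/r\rangle=0$ and $\langle r\rangle=2$, we deduce from~\eqref{noosc}, in turn, that
\[
J_1^0=a_1\p_1\phi,\qquad h_\eps\p_1\phi_\eta\rightharpoonup-q\,\p_2\phi,\qquad J_2^0=a_2\p_2\phi.
\]
Together with $\phi_\eta\to\phi$ in $H$, this proves~\eqref{homog}.

\emph{Step 3: an unstable mode of the limit.} For $k\in\bbC$, the operator $-\p_2^2+2k\p_2$ on $(0,1)$ has the eigenvalue $\pi^2+k^2$. An eigenfunction is $\rme^{kx_2}\sin\pi x_2$ for Dirichlet conditions, and $\rme^{kx_2}(\pi\cos\pi x_2-k\sin\pi x_2)$ for Neumann conditions. Multiplying it by $\sin\pi x_1$ or $\cos\pi x_1$, we see that $\fka_0(s)$ is degenerate whenever
\begin{equation}\label{dispersion}
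\beta_*(s)^2=-4a_2\bigl((a_1+a_2)\pi^2+2(s+1+\mu\nu)\bigr).
\end{equation}
Let $s_0=1+\rmi$. At $s_0$ the right side is not real, so it has a square root with positive imaginary part. Since $\im\widehat\fkK(s_0)<0$, we can choose $L>0$ and $\beta\in\bbR$ so that $\beta_*(s_0)$ equals this root. Then~\eqref{dispersion} holds at $s_0$.

\emph{Step 4: persistence.} The forms $\fka_0(s)$ define a holomorphic family of Fredholm operators of index zero, invertible for large real $s$. By the analytic Fredholm theorem, there is a closed disc $\mathcal D\subset\{\re s>0\}$, centered at $s_0$, such that $\fka_0(s)$ is nondegenerate on $\p\mathcal D$.

Suppose that, along a sequence $\eta\to0$, the form $\fka_\eta(s)$ is nondegenerate for all $s\in\mathcal D$. Then the solution operators $R_\eta(s)\colon H\to H$, $f\mapsto\phi$, are holomorphic near $\mathcal D$. They are bounded on $\p\mathcal D$ uniformly in $\eta$. Otherwise there would be solutions with $s_\eta\in\p\mathcal D$, $\norm{\phi_\eta}{H}=1$, and $f_\eta\to0$, and by~\eqref{garding} and~\eqref{homog} the form $\fka_0$ would be degenerate at a point of $\p\mathcal D$. By the maximum modulus principle, $R_\eta(s_0)$ is bounded uniformly in $\eta$ as well. Using~\eqref{garding} and~\eqref{homog} again, $\fka_0(s_0;\phi,\cdot)=f$ is solvable for every $f\in H$. The range of this Fredholm operator is then closed and dense in $V'$. As the index is zero, $\fka_0(s_0)$ is nondegenerate, which contradicts Step~3.

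So, for every small $\eta$, $\ker\clT(s)\ne\{0\}$ for some $s\in\mathcal D$. Lemma~\ref{lem:hautus}, with $N=0$, gives exponential instability and the upper bound in~\eqref{thr-steady}.

\subsection{Gradient fields}
We follow the proof of Theorem~\ref{thm:nostab} with $N=0$, $s_0=1+\rmi$, and $I=(0,1)$. Write $\zeta=1/\kappa(s_0)=\alpha(1+\rmi\delta)$. As $\eta\to0$, we have $\alpha\to\nu^{-1}$ and $\delta/\eta\to-\nu^{-1}\im\widehat\fkK(s_0)>0$. The number in~\eqref{xik} tends to $-\nu^{-1}(s_0+1)-\mu_0\ne0$. We apply Lemma~\ref{lem:prescribe} with $n=1$ and with this limit as $\xi_1^0$. For small $\eta$ it gives a potential with $\norm{v'}{\infty}\le\rme^{C/\eta}$, for which the free dynamics is exponentially unstable. This is the upper bound in~\eqref{thr-grad}, and the proof of Theorem~\ref{thm:thresholds} is complete.\qed

\section{Weakly singular Riesz kernels}\label{sec:riesz}
By Theorem~\ref{thm:thresholds}, a fixed bounded field tolerates every sufficiently weak integrable memory. This fails for Riesz kernels, whose tails are not integrable.

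\begin{theorem}\label{thm:riesz}
Let $d\ge1$ and $\fkK(t)=t^{\gamma-1}$, with $0<\gamma<1$. There are $v\in\clC_c^\infty((0,1))$ and $\eta_0>0$ such that, with $b=(v'(x_1),0,\dots,0)$, the free dynamics is exponentially unstable for every $\eta\in(0,\eta_0)$.
\end{theorem}
\begin{proof}
We have $\widehat\fkK(s)=\Gamma(\gamma)s^{-\gamma}$. Put $s=\eta^{1/\gamma}w$, with $\re w>0$. Then $1/\kappa(s)$ equals $\zeta(w)\coloneqq(\nu+\Gamma(\gamma)w^{-\gamma})^{-1}$, which does not depend on $\eta$. For $\eta\ge0$, set
\[
\xi(\eta,w)\coloneqq-\zeta(w)(1+\eta^{1/\gamma}w)-\mu_0.
\]
At $w_0=1+\rmi$, the number $\zeta(w_0)$ lies in the open first quadrant, so $\xi(0,w_0)\ne0$. Lemma~\ref{lem:prescribe} gives $v$ with $\bfT(v,\zeta(w_0),\xi(0,w_0))=\Id$.

Let $F_\eta(w)$ be the entry $(1,2)$ of $\bfT(v,\zeta(w),\xi(\eta,w))$ for Dirichlet conditions, and the entry $(2,1)$ for Neumann conditions. These functions are holomorphic in $\{\re w>0\}$, and $F_\eta\to F_0$ locally uniformly as $\eta\to0$. We have $F_0(w_0)=0$. Also $F_0(1)\ne0$, because $\zeta(1)$ is real and $\xi(0,1)<0$. By Hurwitz's theorem, $F_\eta$ has a zero $w_\eta$ near $w_0$ for all small $\eta>0$. If $f$ is the corresponding eigenfunction of~\eqref{SL}, then $f(x_1)e_0(x')\in\ker\clT(\eta^{1/\gamma}w_\eta)$. Lemma~\ref{lem:hautus} ends the proof.
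\end{proof}

\section{Final remarks}\label{sec:final}

\subsection{On the coercivity assumption}
The memory term is dissipative for the scalar product of $\rmL^2(\Omega)$. The memoryless dynamics in our examples is contractive in other norms, namely the supremum norm or a weighted $\rmL^2$ norm. In~\cite{KMR} the feedback makes both parts dissipative for the same scalar product, and Corollary~\ref{cor:CL} shows that exponential stability is no substitute for this. If $\diver b=0$ and $b\cdot\bfn=0$, both parts are already dissipative in $\rmL^2(\Omega)$. Then~\eqref{positive} keeps the free dynamics bounded for every $\eta$, however large $b$ is.

\subsection{On what is left open}
Theorem~\ref{thm:thresholds} gives orders of magnitude only. We do not know whether $\eta^{1/2}B_{\rm time}$, $\eta B_{\rm steady}$, and $\eta\ln B_{\rm grad}$ converge as $\eta\to0$. We used the cube for reflections and separation of variables, and we have not treated other domains. The fields in Theorem~\ref{thm:nostab} depend on $N$, and we have not estimated the growth of their norms with $N$. Finally, for $d=1$ the eigenvalues of~\eqref{SL} are geometrically simple, so our argument gives instability there but does not show that more than one actuator is needed.

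\end{document}
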